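# Dimension-Free Convergence of Proximal Methods from Anti-Concentration and a Nullity Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized $M$-estimators with $d$ parameters and $n<d$ samples are usually not strongly convex. We show that when $n$ is proportional to $d$, anti-concentration of the design can replace strong convexity for every convex regularizer. The design must satisfy a small-ball bound for three matrix-vector products. It need not be Gaussian or centered, and its rows and columns may be dependent.

For regression with noisy responses and any convex loss, the following holds with probability at least $1-e^{-(n+d)}$. If the design and solution are bounded, the fit is not close to interpolating, and the number of nearly flat directions at the solution is below $n$ by a fixed fraction of $n+d$, then the objective grows quadratically around its exact minimizer with a dimension-free constant. For smooth losses, Proximal Gradient then converges at a dimension-free linear rate. With a Lipschitz Hessian, the whole Proximal Newton iterate converges locally quadratically.

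A similar theorem holds for the logistic and $\ell_2$-hinge losses, for all labelings at once. For norm-regularized least squares with independent samples, bounded fourth moments, Gaussian noise and a penalty that is not too small, the conditions on the solution hold automatically with probability close to one.

## 1 Introduction

Proximal methods often solve high-dimensional estimation problems as quickly as if the problems were strongly convex. Yen, Hsieh, Ravikumar and Dhillon [1] traced this to Constant Nullspace Strong Convexity (CNSC): the loss is strongly convex on the row space of the design. They proved linear convergence of Proximal Gradient (Prox-GD) for decomposable norms. They also proved quadratic convergence of Proximal Newton (Prox-Newton) for the row-space component of the iterate. Their linear rate, however, contains a Hoffman constant and a dual gap, and neither is controlled as the dimension grows. Why is the rate good, and for which regularizers?

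Error-bound theory extends linear convergence to other regularizers and refines the polyhedral constants [2, 3, 4], but these constants still depend on the instance. For the nuclear norm the error bound can fail altogether [2]. Genericity theorems give quadratic growth without a constant [5]. Restricted strong convexity gives good rates, but only down to statistical precision [6, 7]. For Gaussian designs, local strong convexity has been proved for the Lasso [8]. The theory for general penalties in [9] assumes a strongly convex penalty when $d>n$, with separate arguments for the Lasso and group Lasso.

In this paper we give an answer that uses neither a special regularizer nor a special law for the design. The relevant quantity is the *nullity*, the number of directions in which the loss and the regularizer are nearly flat at the solution. The $n$ samples must remove these directions. We prove that if they outnumber them by a fixed fraction of $n+d$, and the solution is bounded and does not nearly interpolate, then anti-concentration forces quadratic growth with a dimension-free constant. For the Lasso the nullity is at most the support size. For the nuclear norm it is controlled by the rank. No complementarity margin enters.

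The main difficulty is that the nullity describes a single point, whereas a convex function can have different flat directions at each of infinitely many scales. Our main tool, Lemma 3, bounds the volume of the flat directions over all scales together. Its proof uses affine approximation and stopping cubes in the manner of Dorronsoro [12] and David and Semmes [13]. We combine it with a volume argument modeled on Szarek's proof of Kashin's theorem [10], and with a first-moment bound on the location of the solution. The latter is a crude form of the Kac–Rice method, which was applied to Gaussian empirical risk in [11].

The results have three limits. They are dimension-free only when $n$ is at least proportional to $d$, the constants are far from sharp, and discrete designs are not covered.

Section 2 gives the assumptions and the two algorithms. Section 3 proves quadratic growth. Sections 4 and 5 treat Prox-GD and Prox-Newton. The lemmas are proved in the appendix.

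## 2 Preliminaries

We minimize $F(x)=h(x)+f(x)$ over $\mathbb R^d$, with

$$f(x)=L(y-Ax)\quad\text{(regression)},\qquad f(x)=\sum_{i=1}^n\ell(y_ia_i^Tx)\quad\text{(classification)}.$$

The functions $h$ and $L$ are closed, proper, convex and non-random. The random $n\times d$ design $A$ has rows $a_i^T$, and $n,d\ge2$. Put $N=n+d$. In our scaling, entries of $A$ have size $N^{-1/2}$ and entries of $x$ and $y$ have size one.

We write $\|\cdot\|$ for the Euclidean and operator norms, $|S|$ for Lebesgue measure or cardinality, $\mathbb B_D$ for the centered ball of radius $D$, and $\omega_m$ for the volume of the unit ball of $\mathbb R^m$. Parameters satisfy $K,R\ge1$ and $\tau,\theta\in(0,1)$. Constants $C$ may change between lines. They never depend on $n,d,h,L$ or on the small parameter $\delta$. We often use that a ball of radius $\varepsilon\sqrt N$ in dimension $j\le N$ has volume at most $C^N\varepsilon^j$. Our events are projections of Borel sets, so they are measurable after completion.

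We say that $F$ has **$\mu$-growth** at $\bar x$ if

$$F(x)-F(\bar x)\ge\mu\|x-\bar x\|^2\qquad\text{whenever }\|x-\bar x\|\le\sqrt N. \tag{1}$$

For $\mu>0$ this makes $\bar x$ the unique minimizer.

### 2.1 Diffuse Designs and Nullity

**Assumption 1** (Diffuse Design). *For every unit $r\in\mathbb R^n$, all orthonormal $v_1,v_2\in\mathbb R^d$, all centers $b_i$ and all radii $\varepsilon_i>0$,*

$$\mathbb P\big(\|A^Tr-b_0\|\le\varepsilon_0,\ \|Av_1-b_1\|\le\varepsilon_1,\ \|Av_2-b_2\|\le\varepsilon_2\big)\le K^N\varepsilon_0^{\,d}(\varepsilon_1\varepsilon_2)^{n-1}. \tag{2}$$

On the event $\|A\|\le R$, any of the three conditions can be omitted by taking center $0$ and radius $R$.

**Lemma 1** (Examples). *Assumption 1 holds, with $K$ depending only on $\kappa$, in each of the following cases.*

1. *The entries of $\sqrt NA$ are independent, with densities bounded by $\kappa$.*
2. *The matrix $\sqrt NA$ is log-concave as a vector in $\mathbb R^{nd}$, with covariance at least $\kappa^{-2}I$.*

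*Assumption 1 is preserved by taking mixtures, by adding an independent matrix, and by fixed changes of row signs.*

Thus the assumption covers independent log-concave samples with dependent features, dependent samples, and noisy copies of any fixed design.

**Assumption 2** (Noisy Response, for regression only). *Given $A$, the vector $y$ has a density bounded by $K^N$.*

For example, $y$ may be any function of $A$ plus independent noise whose coordinates are independent with bounded densities.

Let $g$ be closed, proper and convex, and put $\phi_g(u)=u-\mathrm{prox}_g(u)$. This is the gradient of the Moreau envelope of $g$. Both $\phi_g$ and $\mathrm{prox}_g$ are 1-Lipschitz, and $q\in\partial g(p)$ exactly when $q=\phi_g(p+q)$. The derivative $\nabla\phi_g$ exists almost everywhere. Where it exists, it is symmetric with eigenvalues in $[0,1]$.

**Definition 1** (Nullity). *Let $k^g_\tau(u)$ be the number of eigenvalues of $\nabla\phi_g(u)$ below $\tau$. Set $k_\tau^g(u)=0$ where the derivative does not exist.*

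If $g$ is smooth, a Hessian eigenvalue $\eta$ at $p=\mathrm{prox}_g(u)$ corresponds to the eigenvalue $\eta/(1+\eta)$. So a strongly convex loss $L$, as in CNSC, has nullity zero for small $\tau$.

In general the nullity is at most the rank of $\nabla\mathrm{prox}_g$. It is therefore at most the support size of $p$ for the $\ell_1$-norm, and at most the total size of the active groups for a group norm. For the nuclear norm at a $d_1\times d_2$ matrix of rank $s$, it is at most $s(d_1+d_2-s)$.

### 2.2 Proximal Gradient Method

If $\nabla f$ is $M$-Lipschitz, Prox-GD iterates $x_{t+1}=\mathrm{prox}_{h/M}(x_t-\nabla f(x_t)/M)$. The next lemma is standard; compare [3].

**Lemma 2.** *If $F$ has $\mu$-growth at $\bar x$ and $\|x_0-\bar x\|\le\Lambda\sqrt N$ with $\Lambda\ge1$, then*

$$\|x_t-\bar x\|^2\le\Big(1+\frac{2\mu}{\Lambda M}\Big)^{-t}\|x_0-\bar x\|^2,\qquad F(x_{t+1})-F(\bar x)\le\frac M2\|x_t-\bar x\|^2 .$$

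### 2.3 Proximal Newton Method

A full Prox-Newton step takes $x_{t+1}$ to be any minimizer of

$$\Phi_t(x)=h(x)+f(x_t)+\nabla f(x_t)^T(x-x_t)+\tfrac12(x-x_t)^T\nabla^2f(x_t)(x-x_t).$$

## 3 Dimension-Free Quadratic Growth

We begin with a deterministic fact. Fix $D>0$, $\delta\in(0,1)$ and a closed proper convex $g$ on $\mathbb R^m$. For $u\in\mathbb R^m$ let $p=\mathrm{prox}_g(u)$ and $q=\phi_g(u)$. Call a unit vector $w_0$ **flat at $u$** if

$$g(p+sw_0)-g(p)-s\langle q,w_0\rangle\le\delta^2s^2/32\qquad\text{for some }s\in(0,D].$$

**Lemma 3** (Flat Directions at All Scales). *Let $k\ge0$. Consider the pairs $(u,w)$ such that $\|u\|\le D$, $k_\tau^g(u)\le k$, and $w$ is within $\delta/2$ of a direction flat at $u$. They lie in a Borel set $\mathcal V$ with*

$$|\mathcal V|\le(C/\tau)^m\,\delta^{\,m-k-4}\,\omega_m|\mathbb B_D|,$$

*where $C$ is absolute.*

A quadratic with a $k$-dimensional kernel already gives the power $\delta^{m-k}$. Passing to all convex functions and all scales loses only four powers of $\delta$.

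### 3.1 Regression

A *solution* is a pair $(\bar x,\bar r)$ such that

$$\bar r\in\partial L(\bar\zeta),\qquad\bar\rho:=A^T\bar r\in\partial h(\bar x),\qquad\text{where }\bar\zeta=y-A\bar x.$$

It is **$R$-regular** if

$$\|A\|\le R,\qquad\|\bar x\|,\|\bar\zeta\|,\|\bar r\|\le R\sqrt N,\qquad\|\bar r\|\ge\sqrt N/R.$$

For least squares $\bar r$ is the residual, so the last condition excludes near-interpolation.

Put $G(x,\zeta)=h(x)+L(\zeta)$ and $B=[A\ \ I]$. Let $\bar p=(\bar x,\bar\zeta)$, $\bar q=(\bar\rho,\bar r)$ and $\bar u=\bar p+\bar q$. Then $B\bar p=y$ and $\bar q=B^T\bar r\in\partial G(\bar p)$. A regular solution has $\|\bar u\|\le D:=4R^2\sqrt N$. Its nullity $k^G_\tau(\bar u)$ is at most the sum of the nullities of $h$ and $L$.

The next lemma says that the position of $\bar u$ does little to make $B$ small in a prescribed direction.

**Lemma 4.** *Under Assumptions 1 and 2, let $\mathcal V\subset\mathbb R^N\times\mathbb R^N$ be Borel and let $0<\delta\le1/(8R)$. Consider the event that some $R$-regular solution and some unit $w_0$ satisfy*

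$$\|Bw_0\|\le\delta,\qquad(\bar u,w)\in\mathcal V\ \text{ whenever }\|w-w_0\|\le\delta/2 .$$

*Its probability is at most $C^N\delta^{n-1}|\mathcal V|/(\delta^N\omega_N)$, where $C=C(K,R)$.*

We can now prove the main theorem.

**Theorem 1** (Quadratic Growth). *Under Assumptions 1 and 2, let $\theta N\ge10$. With probability at least $1-e^{-N}$, the objective has $\mu$-growth at every $R$-regular solution with*

$$k_\tau^G(\bar u)\le n-\theta N .$$

*Here $\mu=(\tau/C)^{4/\theta}$ and $C=C(K,R)$.*

*Proof.* Put $\mu=\delta^2/32$, and suppose (1) fails at $x=\bar x+v$ for such a solution. Let $\xi=(v,-Av)$. Then $B\xi=0$, so $\langle\bar q,\xi\rangle=0$. Also $\|v\|\le\|\xi\|\le D$, and

$$G(\bar p+\xi)-G(\bar p)-\langle\bar q,\xi\rangle=F(\bar x+v)-F(\bar x)<\mu\|\xi\|^2 .$$

Hence $w_0=\xi/\|\xi\|$ is flat at $\bar u$, and $Bw_0=0$.

Take $\mathcal V$ from Lemma 3 with $g=G$, $m=N$ and $k=n-\theta N$. The event of Lemma 4 occurs. Since $|\mathbb B_D|\le C^N$, its probability is at most

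$$(C/\tau)^N\delta^{\,n-k-5}\le(C\delta^{\theta/2}/\tau)^N .$$

Enlarge $C$ so that $C\ge8R$, and choose $\delta=(\tau/(eC))^{2/\theta}$. A further enlargement of $C$ absorbs the factor $32$. $\square$

Some restriction on the solution is necessary. For unregularized least squares with a square Gaussian design, the best $\mu$ has order $N^{-2}$.

### 3.2 Classification

Let $\ell(t)=\log(1+e^{-t})$ or $\ell(t)=\max(1-t,0)^2$. For a minimizer $\bar x$, put $\bar\rho=-\nabla f(\bar x)$, $\bar u=\bar x+\bar\rho$ and $\bar z_i=y_ia_i^T\bar x$. Call $\bar x$ **$R$-regular** if $\|A\|\le R$ and $\sqrt N/R\le\|\bar x\|\le R\sqrt N$. Then $\|\bar u\|\le D:=C(R)\sqrt N$, with $C(R)\ge1$. The *curved samples* are

$$J_\tau=\{i:\ \ell''\ge\tau\text{ on }(\bar z_i-\tau,\bar z_i+\tau)\}.$$

**Lemma 5.** *Under Assumption 1, fix the labels and sets $I\subset J\subset\{1,\dots,n\}$ with $|J|\ge\theta N$ and $|J\setminus I|\ge2$. Let $\mathcal V\subset\mathbb R^d\times\mathbb R^d$ be Borel and $0<\delta<1$. Consider the event that some $R$-regular minimizer with $J_\tau=J$ and some unit $w_0$ satisfy*

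$$\|(Aw_0)_I\|\le\delta,\qquad(\bar u,w)\in\mathcal V\ \text{ whenever }\|w-w_0\|\le\delta/2 .$$

*Its probability is at most $C^N\delta^{|I|-1}|\mathcal V|/(\delta^d\omega_d)$, where $C=C(K,R,\tau,\theta)$.*

**Theorem 2** (All Labelings). *Under Assumption 1, let $\theta N\ge20$. There is $\mu=\mu(K,R,\tau,\theta)>0$ such that the following holds with probability at least $1-e^{-N}$. For every $y\in\{\pm1\}^n$, the objective has $\mu$-growth at every $R$-regular minimizer with*

$$k^h_\tau(\bar u)\le|J_\tau|-\theta N .$$

*Proof.* Put $\mu=\tau\delta^2/32$, and suppose (1) fails at $\bar x+v$. The difference $F(\bar x+v)-F(\bar x)$ is the sum of the nonnegative linearization errors of $h$ and of the $n$ loss terms. So $w_0=v/\|v\|$ is flat at $\bar u$ for $h$.

Each $i\in J=J_\tau$ contributes at least $\frac\tau2\min(|(Av)_i|,\tau)^2$ to that sum. For small $\delta$, at most $2\mu N/\tau^3\le\theta N/4$ of these indices have $|(Av)_i|>\tau$. Delete them and two more. The remaining set $I$ satisfies $|I|\ge|J|-\theta N/2$ and $\|(Aw_0)_I\|\le\delta$.

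There are at most $6^n$ choices of $(y,J,I)$. For each one, apply Lemma 3 with $g=h$ and $k=|J|-\theta N$, and then Lemma 5. The total probability is at most $C^N\delta^{\theta N/2-5}\le(C\delta^{\theta/4})^N$. This is at most $e^{-N}$ for small $\delta$. $\square$

For the logistic loss, $\|\bar z\|\le R^2\sqrt N$ implies $|J_\tau|\ge n-\theta N/2$ once $\tau$ is small in terms of $R$ and $\theta$. So for $\ell_1$-regularized logistic regression, it suffices that a regular minimizer has at most $n-\theta N$ nonzero coordinates. The labels may be chosen after seeing the design. The theorem also covers the $\ell_2$-hinge loss, which does not satisfy CNSC.

## 4 Linear Convergence of Proximal Gradient Method

If the loss has a Lipschitz gradient and $\|A\|\le R$, then $M$ is dimension-free. By Lemma 2, Theorems 1 and 2 give relative error $\epsilon$ after $O(\log(1/\epsilon))$ Prox-GD steps from $x_0=0$, with a dimension-free constant. In this section we replace the nullity condition for regression by statistical conditions. We then verify all conditions on the solution for norm regularizers.

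Suppose $\nabla L$ is $R$-Lipschitz. For fixed $A$, let $V(y)=\inf_xF(x)$. If a solution exists, then $V$ is finite and convex, its gradient is $R$-Lipschitz, and $\nabla V(y)=\bar r$. By Rademacher's theorem and Assumption 2, the *residual degrees of freedom*

$$\mathrm{rdf}=\operatorname{tr}\nabla^2V(y)=\sum_i\partial\bar r_i/\partial y_i$$

are then defined almost surely. For least squares they equal $n$ minus the usual degrees of freedom.

**Theorem 3** (Degrees of Freedom). *Under Assumptions 1 and 2, let $\nabla L$ be $R$-Lipschitz. There are $\mu>0$ and $N_0$, depending only on $K,R,\theta$, such that for $N\ge N_0$ the following holds with probability at least $1-2e^{-N}$. If $\mathrm{rdf}\ge\theta N$, then $F$ has $\mu$-growth at every $R$-regular solution.*

*Proof.* Put $j=\lceil\theta N/(4R)\rceil$. Since $\mathrm{rdf}\le Rn$, we may assume $j<n$. Where $\nabla\phi_G(u)$ exists, let $U(u)$ be a Borel choice of the span of its lowest $n-j$ eigenvectors.

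The $\delta$-neighborhood of the unit sphere of $U(u)$ has volume at most $(3/\delta)^{n-j}(2\delta)^N\omega_N$. Apply Lemma 4 to the pairs $(u,w)$ with $\|u\|\le D$ and $w$ in this neighborhood. Outside an event of probability $C^N\delta^{j-1}$, every regular solution at which $U(\bar u)$ is defined satisfies

$$\|B\xi\|\ge\delta\|\xi\|\qquad\text{for all }\xi\in U(\bar u). \tag{3}$$

Fix $\delta$ so that this probability is at most $e^{-N}$, and then put $\tau=\theta\delta^2/16$.

Suppose (3) holds and $k_\tau^G(\bar u)\ge n-j$. Then $E=\nabla\phi_G(\bar u)$ has eigenvalues below $\tau$ on $U(\bar u)$. Write $\xi\in U(\bar u)$ as $(I-E)\xi'$, with $\xi'\in U(\bar u)$ and $\|\xi'\|\le2\|\xi\|$. Put

$$p_t=\mathrm{prox}_G(\bar u+t\xi')=\bar p+t\xi+o(t),\qquad q_t=\phi_G(\bar u+t\xi')=\bar q+tE\xi'+o(t).$$

Since $V(Bp_t)\le G(p_t)$ and $q_t\in\partial G(p_t)$,

$$V(Bp_t)-V(y)-\langle\bar r,Bp_t-y\rangle\le\langle q_t-\bar q,p_t-\bar p\rangle\le2\tau t^2\|\xi\|^2+o(t^2).$$

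Hence $\langle B\xi,\nabla^2V(y)B\xi\rangle\le4\tau\delta^{-2}\|B\xi\|^2$. The vectors $B\xi$ fill a subspace of dimension $n-j$. For large $N$ this gives

$$\mathrm{rdf}\le4\tau n/\delta^2+Rj<\theta N .$$

So $\mathrm{rdf}\ge\theta N$ forces $k_\tau^G(\bar u)<n-j$, and Theorem 1 applies with $\theta/(4R)$ in place of $\theta$. $\square$

Next we show that, for a regular solution, bounded cross-validation error suffices. Assume

$$y=y^0+\sigma\nu,\qquad\sigma>0,\qquad\nu\sim\mathcal N(0,I_n)\text{ independent of }(A,y^0). \tag{4}$$

Let $x^{(i)}$ minimize the objective with sample $i$ deleted, chosen measurably from the other samples. Put $c_i=y_i-a_i^Tx^{(i)}$.

**Theorem 4** (Cross-Validation). *Assume Assumption 1 and (4). Let $h$ have bounded sublevel sets. Let $L(\zeta)=\sum_i\ell(\zeta_i)$, where $\ell$ is convex, $\ell'$ is $R$-Lipschitz and $\ell'(0)=0$. For every $\beta>0$ there are $\mu>0$ and $N_0$, depending only on $K,R,\sigma,\beta$, such that for $N\ge N_0$ the following holds with probability at least $1-\beta$. If $\sum_ic_i^4\le RN$, then $F$ has $\mu$-growth at every $R$-regular solution.*

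*Proof.* Assumption 2 follows from (4), after enlarging $K$. Write $\mathbb E_\nu$ for expectation given $(A,y^0)$.

As a function of $\nu_i$ alone, $\bar r_i=g_i(\nu_i)$ is nondecreasing and $R\sigma$-Lipschitz. It vanishes at $t_i=\nu_i-c_i/\sigma$, because at that value $x^{(i)}$ fits sample $i$ exactly and so minimizes the full objective. The number $t_i$ does not depend on $\nu_i$, and $|\bar r_i|\le R|c_i|$.

If $|t|,|t_i|\le T$, then

$$g_i(t)^2\le2TR\sigma\big(g_i(T)-g_i(-T)\big)\le C_T\,\mathbb E_{\nu_i}g_i'(\nu_i),$$

since the Gaussian density is bounded below on $[-T,T]$. Thus $X=\sum_i\bar r_i^2\,\mathbf 1\{|\nu_i|,|t_i|\le T\}$ satisfies

$$\mathbb E_\nu X\le\sigma C_T\,\mathbb E_\nu\mathrm{rdf}. \tag{5}$$

Let $\Omega$ be the event that a regular solution exists, $\sum c_i^4\le RN$, and $\sum\nu_i^4\le4N$. The last condition fails with probability $O(1/N)$. On $\Omega$, at most $CN/T^4$ indices are omitted from $X$. By Cauchy–Schwarz they contribute at most $CN/T^2$ to $\|\bar r\|^2$. Fix $T$ so large that $X\ge N/(2R^2)$ on $\Omega$.

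We bound the conditional probability of $\Omega\cap\{\mathrm{rdf}<\theta N\}$ in three cases.

**Case 1:** $\mathbb E_\nu\mathrm{rdf}\le2\theta N$. By (5) and Markov's inequality, $\mathbb P_\nu(\Omega)\le4R^2\sigma C_T\theta$. Choose $\theta$ to make this at most $\beta/2$.

**Case 2:** $\mathbb E_\nu\|\bar r\|>2R\sqrt N$. The Gaussian Poincaré inequality gives $\mathrm{Var}_\nu\|\bar r\|\le R^2\sigma^2$, so $\mathbb P_\nu(\Omega)=O(1/N)$.

**Case 3:** Neither holds. Then $\mathbb E_\nu\|\bar r\|^2\le CN$. For Lipschitz $\psi$, the second-order Stein formula [9, Proposition 2.1] states that

$$\mathbb E\big(\langle\nu,\psi(\nu)\rangle-\operatorname{div}\psi(\nu)\big)^2=\mathbb E\|\psi(\nu)\|^2+\mathbb E\operatorname{tr}\big[(\nabla\psi(\nu))^2\big].$$

Hence $\mathbb E_\nu(\langle\nu,\bar r\rangle-\sigma\,\mathrm{rdf})^2\le CN$. Poincaré's inequality also gives $\mathrm{Var}_\nu\langle\nu,\bar r\rangle\le CN$. Therefore $\mathrm{Var}_\nu(\mathrm{rdf})\le CN$, and $\mathbb P_\nu(\mathrm{rdf}<\theta N)=O(1/N)$.

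Altogether $\mathbb P(\Omega,\ \mathrm{rdf}<\theta N)\le\beta/2+O(1/N)$. Theorem 3 completes the proof. $\square$

The next theorem assumes nothing about the solution. It also needs no sparse signal and no linear model.

**Theorem 5** (Linear Convergence for Every Norm). *Let $f(x)=\frac12\|y-Ax\|^2$ and $n\ge\theta N$. Assume Assumption 1, (4), and the following.*

1. *The pairs $(a_i,y_i^0)$ are independent, with $\mathbb E(y^0_i)^4\le K$ and $\mathbb E(a_i^Tv)^4\le K\|v\|^4/N^2$ for all $v$.*
2. *The regularizer $h$ is a norm, and $\{h\le N\}$ can be covered by $K^N$ balls of radius $\sqrt N$.*

*For every $\beta>0$ there are $c>0$ and $N_0$, depending only on $K,R,\sigma,\theta,\beta$, such that for $N\ge N_0$ the following holds with probability at least $1-\beta-\mathbb P(\|A\|>R)$. The minimizer $\bar x$ is unique, $F$ has $c$-growth there, and Prox-GD with $M=R^2$ and $x_0=0$ satisfies*

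$$\|x_t-\bar x\|^2\le(1-c)^t\|\bar x\|^2\qquad\text{for all }t .$$

Condition 2 is only a lower bound on the size of the penalty. For $\lambda\|x\|_1$ it holds for every fixed $\lambda>0$: round the coordinates toward zero and count lattice points. For $\lambda$ times a general norm, Sudakov's inequality gives it when $\lambda$ is at least a fixed multiple of the expected dual norm of a standard Gaussian vector. For the nuclear norm this is the usual scale $\sqrt{d_1}+\sqrt{d_2}$.

*Proof.* We work on the event $\|A\|\le R$. By Markov's inequality, $\|y\|\le C\sqrt N$ outside probability $\beta/5$.

Comparing with $x=0$ shows that every minimizer $\bar x$, and every $x^{(i)}$, satisfies $h(x)\le CN$ and $\|A_{-i}x\|\le C\sqrt N$. Here $A_{-i}$ omits row $i$. By homogeneity, $\{h\le CN\}$ is covered by $K^N$ fixed balls of radius $C\sqrt N$. The center $b$ of a ball containing such an $x$ has $\|A_{-i}b\|\le C\sqrt N$.

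If $\|b\|\ge\Lambda\sqrt N$, this confines $Ab/\|b\|$ to $C\Lambda$ fixed balls of radius $C/\Lambda$. By (2) and a union bound over $b$ and $i$, the probability is at most $C^N\Lambda^{2-n}$. For a large constant $\Lambda$ this is at most $e^{-N}$. So outside this event, all $\bar x$ and $x^{(i)}$ have norm at most $C\sqrt N$.

Since $x^{(i)}$ is independent of sample $i$, we have $\mathbb E\big[c_i^4\,\mathbf 1\{\|x^{(i)}\|\le C\sqrt N\}\big]\le C'$. Thus $\sum c_i^4\le C''N$ outside further probability $\beta/5$.

Finally, suppose $\|\bar r\|\le\eta\sqrt N$. Since $h$ is a norm, $h(\bar x)=\langle\bar r,A\bar x\rangle\le C\eta N$. So $y=A\bar x+\bar r$ lies in one of $K^N$ balls of radius $C\eta\sqrt N$ determined by $A$. By (4) this has probability at most $C^N\eta^n$, which is at most $e^{-N}$ for a small constant $\eta$.

The solution is therefore regular, and has bounded cross-validation error, with a larger constant in place of $R$. Apply Theorem 4 with $\beta/5$, and then Lemma 2. $\square$

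## 5 Quadratic Convergence of Proximal Newton Method

Growth controls the nullspace component of the Newton iterate, which CNSC alone leaves free. The argument below is of a standard type; compare [19]. What is new is that Theorems 1–5 supply its hypothesis with a dimension-free $\mu$.

**Theorem 6** (Quadratic Convergence of Prox-Newton). *Suppose $F$ has $\mu$-growth at $\bar x$, and $\nabla^2f$ is $L_H$-Lipschitz with $L_H>0$. If $\|x_t-\bar x\|\le\Delta_0:=\min\{\sqrt N,\mu/(3L_H)\}$, then $\Phi_t$ has a minimizer, and every minimizer satisfies*

$$\|x_{t+1}-\bar x\|\le\frac{3L_H}{\mu}\|x_t-\bar x\|^2 .$$

*Proof.* Take $\Delta>0$ with $\|x_t-\bar x\|\le\Delta\le\Delta_0$, and put $s=3L_H\Delta^2/\mu\le\Delta$. We have $\Phi_t=F-\mathrm{rem}$, where $\mathrm{rem}$ is the second-order Taylor remainder of $f$ at $x_t$. On the ball of radius $s$ around $\bar x$, its gradient has norm at most $2L_H\Delta^2$. So on the boundary of this ball,

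$$\Phi_t(x)-\Phi_t(\bar x)\ge\mu s^2-2L_H\Delta^2s>0 .$$

Since $\Phi_t$ is closed and convex, it has minimizers, and they all lie in the ball. Let $\Delta$ decrease to $\|x_t-\bar x\|$. $\square$

For a separable loss one can take $L_H=\|A\|^3\sup|\ell'''|$. So for logistic regression under the conditions of Theorem 2, both the radius and the constant are dimension-free.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* Let $\Pi$ be the projection onto $r^\perp$. The triple $(A^Tr,\Pi Av_1,\Pi Av_2)$ lists the coordinates of $A$ along $j=d+2n-2$ orthonormal matrices.

In both cases, every $j$-dimensional marginal of $\sqrt NA$ has density at most $(C\kappa)^j$. In case 1 this is the theorem of Rudelson and Vershynin [14]. In case 2 the marginal is log-concave with covariance $\Sigma\succeq\kappa^{-2}I$. The slicing theorem of Klartag and Lehec [15] bounds a log-concave density on $\mathbb R^j$ by $C^j(\det\Sigma)^{-1/2}$.

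Multiplying by the volumes of the three balls gives (2). The closure properties hold because (2) is uniform in $r$ and in the centers. $\square$

*Lemma 2.* The basic Prox-GD inequality [16, Lemma 2.3] is

$$\|x_{t+1}-\bar x\|^2+\tfrac2M\big(F(x_{t+1})-F(\bar x)\big)\le\|x_t-\bar x\|^2 .$$

So the iterates stay within $\Lambda\sqrt N$ of $\bar x$. In that ball, (1) and convexity give $F(x)-F(\bar x)\ge(\mu/\Lambda)\|x-\bar x\|^2$. Both claims follow. $\square$

### B. Proof of Lemma 3

All constants in this proof are absolute. Write $\phi=\phi_g$, $s_j=2^{-j}D$ for $j\ge0$, and $\Gamma=\{u\in\mathbb B_D:k^g_\tau(u)\le k\}$.

**Step 1: reduction to chords.** Let $\mathcal V$ be the Borel set of $(u,w)\in\Gamma\times\mathbb B_2$ such that, for some $j$,

$$\|\phi(u+tw)-\phi(u)\|\le\delta s_j\qquad\text{for }t=s_j\text{ and }t=s_j/2 . \tag{6}$$

We check that $\mathcal V$ contains the required pairs. Let $w_0$ be flat at $u$ with length $s$, and choose $j$ with $s_j\le s\le2s_j$. The Moreau envelope $e$ satisfies $e(u+sw_0)\le g(p+sw_0)+\frac12\|q\|^2$, with equality at $s=0$. So its linearization error at $u+tw_0$ is at most $\delta^2s^2/32$ for $t=s$, and by convexity for all $0\le t\le s$. Since $e$ is convex and 1-smooth, this error is at least $\frac12\|\phi(u+tw_0)-\phi(u)\|^2$. Hence $\|\phi(u+tw_0)-\phi(u)\|\le\delta s_j/2$. As $\phi$ is 1-Lipschitz, (6) holds whenever $\|w-w_0\|\le\delta/2$.

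It remains to bound $|\mathcal V|$. After rescaling and subtracting a constant from $\phi$, we may assume $D=1$ and $\phi(0)=0$.

**Step 2: one scale.** Let $O\subset\mathbb R^m$ and $\psi:\mathbb R^m\to\mathbb R^m$ be measurable, and let $s>0$ and $\kappa\ge2$. We claim that

$$\big|\{(u,w)\in\Gamma\times\mathbb B_2:\ u+sw\in O,\ \|\psi(u+sw)-\phi(u)\|\le\kappa\delta s\}\big|\le(2\kappa/\tau)^m\delta^{m-k}\omega_m|O| . \tag{7}$$

Substitute $u'=u+sw$, so that $dw=s^{-m}du'$, and fix $u'\in O$. The map $u\mapsto\phi(u)+\delta u$ is Lipschitz and strongly monotone, hence injective. Its Jacobian is at least $\delta^k\tau^m$ almost everywhere on $\Gamma$. It sends all admissible $u$ into the ball of radius $2\kappa\delta s$ around $\psi(u')+\delta u'$. By the area formula, these $u$ have measure at most $(2\kappa\delta s)^m\omega_m/(\delta^k\tau^m)$. Integrating over $u'$ proves (7).

Summing (7) over all scales and locations would diverge. We will instead assign every pair to a member of a family of sets $O$ with finite total volume.

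**Step 3: smoothing.** Put $\psi(u)=\min\{1,(4-\|u\|)_+\}\,\phi(u)$. This map is 5-Lipschitz, equals $\phi$ on $\mathbb B_3$, and vanishes outside $\mathbb B_4$. Let $P_t$ be convolution with $\mathcal N(0,tI)$, and set

$$\sigma_j=s_j/\delta,\qquad\psi_j=P_{\sigma_j^2}\psi,\qquad E_j=\nabla\psi_j .$$

Two Gaussian densities with covariance $\sigma_j^2I$ and means $u,u'$ have $L^1$ distance at most $\|u-u'\|/\sigma_j$. So $E_j$ is $(5\delta/s_j)$-Lipschitz, and

$$\|\psi_j(u+tw)-\psi_j(u)-tE_j(u)w\|\le10\delta s_j\qquad(0\le t\le s_j,\ \|w\|\le2). \tag{8}$$

Define $O_j=\{\|\psi-\psi_j\|>\delta s_j\}$. Summing two geometric series gives $\sum_j\sigma_j^{-2}(1-e^{-\sigma_j^2\|\xi\|^2/2})^2\le C\|\xi\|^2$. By Chebyshev's inequality and Plancherel's theorem,

$$\sum_j|O_j|\le\delta^{-4}\sum_j\sigma_j^{-2}\|\psi-\psi_j\|_{L^2}^2\le C\delta^{-4}\int\|\nabla\psi\|_F^2\le C^m\delta^{-4}\omega_m . \tag{9}$$

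We also use the variation inequality for the heat semigroup [18]: for scalar $b\in L^3(\mathbb R^m)$,

$$\int\sup_{t_0<t_1<\cdots}\ \sum_l|P_{t_{l+1}}b-P_{t_l}b|^3\le C\int|b|^3 . \tag{10}$$

The constant is independent of $m$. Indeed, if $X_t$ is Brownian motion started from Lebesgue measure, then $P_tb(X_t)$ is a reverse martingale whose conditional expectation given $X_0$ is $P_{2t}b(X_0)$. So (10) follows from Lépingle's martingale inequality [17] and Jensen's inequality.

Let $Z(u)$ be the largest number of pairs $i_1<j_1\le i_2<j_2\le\cdots$ with $\|E_{i_l}(u)-E_{j_l}(u)\|>\delta$. Each such difference has an entry exceeding $\delta/m$ in absolute value. Applying (10) to the entries of $\nabla\psi$ gives

$$\int Z\le C^m\delta^{-3}\omega_m . \tag{11}$$

**Step 4: stopping cubes.** Take nested dyadic grids whose level-$j$ cubes have diameter $s_j$. Mark the level-0 cubes that meet $\mathbb B_1$. Then go through their descendants, level by level. Let $Q$ have level $j$, and let $i<j$ be the level of its nearest marked ancestor. Mark $Q$ if

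$$\text{(a)}\ \ \sup_Q\|E_j-E_i\|>11\delta\qquad\text{or}\qquad\text{(b)}\ \ \sup_Q\|\psi_j-\psi_{j-1}\|>25\delta s_j .$$

On $Q$, the matrix $E_j-E_i$ varies by at most $10\delta$. So (a) implies $\|E_j-E_i\|>\delta$ throughout $Q$. The intervals $(i,j)$ of different marked cubes containing a given point do not overlap. Hence the cubes satisfying (a) have total volume at most $\int Z$.

Suppose (b) holds and (a) does not. On $Q$, both $E_j$ and $E_{j-1}$ are within $11\delta$ of $E_i$, because the parent of $Q$ is unmarked or has level $i$. So $\psi_j-\psi_{j-1}$ varies by at most $22\delta s_j$ on $Q$. Its norm therefore exceeds $3\delta s_j=\delta s_j+\delta s_{j-1}$ throughout $Q$, and $Q\subset O_j\cup O_{j-1}$.

The marked level-0 cubes lie in $\mathbb B_2$. With (9) and (11), this gives

$$\sum_{Q\text{ marked}}|Q|\le C^m\delta^{-4}\omega_m . \tag{12}$$

**Step 5: counting the pairs.** Let $(u,w)\in\mathcal V$ satisfy (6) at scale $j$.

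**Case 1:** $u+tw\in O_j$ for $t=s_j$ or $t=s_j/2$. Apply (7) with the map $\phi$, $O=O_j$, $s=t$ and $\kappa=2$, and sum using (9). These pairs have measure at most $(C/\tau)^m\delta^{m-k-4}\omega_m^2$.

**Case 2:** Neither point lies in $O_j$. Both lie in $\mathbb B_3$, where $\psi=\phi$. So (6) and (8) give

$$\|\psi_j(u)-\phi(u)+tE_j(u)w\|\le12\delta s_j\qquad\text{for }t=s_j,\ s_j/2 .$$

Taking linear combinations, $\|E_j(u)w\|\le48\delta$ and $\|\psi_j(u)-\phi(u)\|\le36\delta s_j$.

Let $Q$ be the smallest marked cube that contains $u$ and has level $i\le j$. The cubes containing $u$ at levels $i+1,\dots,j$ are unmarked. Therefore

$$\|E_i(u)w\|\le70\delta,\qquad\|\psi_i(u)-\phi(u)\|\le36\delta s_j+25\delta\sum_{l>i}s_l\le61\delta s_i .$$

By (8) at scale $i$,

$$\|\psi_i(u+s_iw)-\phi(u)\|\le141\,\delta s_i .$$

The point $u+s_iw$ lies in the ball of radius $3s_i$ around the center of $Q$. This ball has volume at most $C^m|Q|$, since $|Q|=(s_i/\sqrt m)^m$. Apply (7) to this ball, with the map $\psi_i$, $s=s_i$ and $\kappa=141$, and sum using (12). These pairs also have measure at most $(C/\tau)^m\delta^{m-k-4}\omega_m^2$.

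Undoing the rescaling turns one factor $\omega_m$ into $|\mathbb B_D|$. $\square$

### C. Proof of Lemma 4

Fix $w=(w_1,w_2)\in\mathbb R^d\times\mathbb R^n$ with $\|w\|\ge1/2$, and a Borel set $S$. We claim that

$$\mathbb P\big(\|Bw\|\le2R\delta,\ \text{and some regular solution has }\bar u\in S\big)\le C^N\delta^{n-1}|S| . \tag{13}$$

On this event $\|w_2\|\le R\|w_1\|+1/4$, so we may assume $\|w_1\|\ge1/(8R)$. By covering, it suffices to treat a cube $S$ of side $\varepsilon\le1/(2R)$.

Let $u_0$ be its center, and put $(x_0,\zeta_0)=\mathrm{prox}_G(u_0)$ and $(\rho_0,r_0)=\phi_G(u_0)$. These vectors are non-random. On the event they are within $\varepsilon\sqrt N$ of $\bar p$ and $\bar q$. Hence $\|r_0\|\ge\sqrt N/(2R)$, and

$$\|y-Ax_0-\zeta_0\|\le2R\varepsilon\sqrt N,\qquad\|A^Tr_0-\rho_0\|\le2R\varepsilon\sqrt N,\qquad\|Aw_1+w_2\|\le2R\delta .$$

Given $A$, the first inequality has probability at most $C^N\varepsilon^n$ by Assumption 2. The other two, together with $\|A\|\le R$, have probability at most $C^N\varepsilon^d\delta^{n-1}$ by (2). Since $|S|=\varepsilon^N$, this proves (13).

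On the event in the lemma, the event in (13) occurs with $S=\{u:(u,w)\in\mathcal V\}$ for every $w$ in a ball of radius $\delta/2$. Integrate (13) over $w$, apply Fubini's theorem, and divide by $(\delta/2)^N\omega_N$. $\square$

### D. Proof of Lemma 5

Absorb the labels into the rows of $A$. Put $r(z)=(-\ell'(z_i))_i$ and $\chi(t)=-t\ell'(t)$. Then $\bar z=A\bar x$, $\bar\rho=A^Tr(\bar z)$, and

$$\sum_i\chi(\bar z_i)=\langle\bar x,\bar\rho\rangle . \tag{14}$$

For $i\in J$ we have $r_i(\bar z)\ge\tau^2$, because $\ell'\le0$. So $\|r(\bar z)\|\ge\sqrt N/C$.

As in Appendix C, it suffices to prove the following. For a unit vector $w$ and a sufficiently small cube $S\subset\mathbb R^d$ of side $\varepsilon$, the event that $\|(Aw)_I\|\le4R\delta$ and some regular minimizer has $J_\tau=J$ and $\bar u\in S$ has probability at most $C^N\delta^{|I|-1}\varepsilon^d$.

Let $u_0$ be the center of $S$, $x_0=\mathrm{prox}_h(u_0)$ and $\rho_0=\phi_h(u_0)$. We may assume $\sqrt N/(2R)\le\|x_0\|\le2R\sqrt N$. Write $w=\alpha_1v_1+\alpha_2v_2$, where $v_1=x_0/\|x_0\|$, the unit vector $v_2$ is orthogonal to $v_1$, and $\alpha_2\ge0$. Put $\gamma=\max(\alpha_2,\delta)$. On the event,

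$$\|\bar z\|\le C\sqrt N,\qquad\|\bar z_I\|\le C\gamma\sqrt N,\qquad\Big|\sum_i\chi(\bar z_i)-\langle x_0,\rho_0\rangle\Big|\le C\varepsilon N . \tag{15}$$

The second bound is immediate if $\alpha_2\ge1/2$. Otherwise $|\alpha_1|\ge1/2$, and it follows from $\alpha_1Av_1=Aw-\alpha_2Av_2$. The third follows from (14).

*Counting the possible margins.* Choose two indices in $J\setminus I$. Their margins $t,t'$ lie in the set where $\ell''\ge\tau$, and they stay there when moved by $\varepsilon<\tau$. On this set, every band $\{|\chi(t)+\chi(t')-a|\le\eta\}$ has area at most $C\eta$, uniformly in $a$:

- For the $\ell_2$-hinge loss, $\chi(t)=2t(1-t)$ there, so the band lies in an annulus or disc of area at most $\pi\eta$.
- For the logistic loss, the set is bounded. The function $\chi(t)=t/(1+e^t)$ has a single critical point, a nondegenerate maximum. The bound follows from the Morse lemma near the critical point of $\chi(t)+\chi(t')$, and from the implicit function theorem elsewhere.

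Let $z_0\in\varepsilon\mathbb Z^n$ be the grid point nearest to $\bar z$. The whole cell of $z_0$ satisfies (15) with larger constants. Integrating first over the two chosen coordinates, the possible cells have total volume at most $C^N\gamma^{|I|}\varepsilon$. So there are at most $C^N\gamma^{|I|}\varepsilon^{1-n}$ possible points $z_0$.

*The probability of each.* Fix $z_0$. On the event, $\|r(z_0)\|\ge\sqrt N/C$ and

$$\|A^Tr(z_0)-\rho_0\|+\|Ax_0-z_0\|\le C\varepsilon\sqrt N .$$

Put $\eta=\delta/\gamma\le1$. Then $(Av_2)_I$ is within $C\eta$ of a fixed vector. If $\alpha_2\ge\delta$, this follows from $\alpha_2Av_2=Aw-\alpha_1Av_1$ and $\varepsilon\le\delta$. Otherwise $\eta=1$, and it follows from $\|A\|\le R$.

So $Av_2$ lies in one of $(C/\eta)^{n-|I|}$ fixed balls of radius $C\eta$. By (2), the probability for this $z_0$ is at most $C^N\varepsilon^{d+n-1}\eta^{|I|-1}$. Summing over $z_0$ gives at most $C^N\gamma\,\delta^{|I|-1}\varepsilon^d$, and $\gamma\le1$. $\square$
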